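# On the largest spaces for nonparametric tests: Besov entropy and sums of two testable balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signal detection in Gaussian white noise with $\mathbb L_2$-separation $n^{-r}$, $0<r<1/2$, and put $s=r/(2-4r)$. For $r\ne1/3$ we prove that a bounded convex symmetric set has $\varepsilon$-entropy $O(\varepsilon^{-1/s})$ if and only if it lies in the sum of two such sets, each testable at the rate $n^{-r}$. No logarithmic factor is lost, and quadratic tests suffice. For $r>1/3$ the basis may be prescribed, and the result extends to Pearson's test with bounded densities. Consequently, testability is preserved neither by sums nor by orthogonal projections. The worst exponent on a sum of two testable sets is $\max\{r/(2-2r),\,1-1/(4r)\}$. For $r>1/4$ and norms invariant under sign changes and permutations within wavelet levels, a largest testable space exists. It is $\mathbb B^s_{2\infty}+\mathbb B^{s+1/4}_{1\infty}$.

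*AMS classification:* 62G10, 62G20, 41A46.

*Keywords:* maxisets, chi-squared test, metric entropy, signal detection.

## 1. Introduction

Suppose that we observe
$$dY_n(t)=f(t)\,dt+n^{-1/2}d\xi(t),\qquad t\in[0,1],\tag{1.1}$$
where $d\xi$ is Gaussian white noise. We test $H_0:f=0$ against
$$H_n:\ f\in U,\quad \|f\|\ge Cn^{-r}.\tag{1.2}$$
Here $\|\cdot\|$ is the norm of $\mathbb L_2(0,1)$ and $U$ is a ball of a function space. The same problem arises for a sample from the density $1+f$.

Ermakov [5] asked for the largest spaces in which this problem is solvable. He answered the question for chi-squared, kernel and quadratic tests. Their maxispace is $\mathbb B^s_{2\infty}$, where
$$s=\frac r{2-4r},\qquad r=\frac{2s}{1+4s}.$$
He also remarked that the answer is ambiguous without further conventions. For arbitrary tests he showed that compactness of $U$ is necessary and sufficient for some rate to be attainable [5, 6]. We study the question for a given rate, for arbitrary tests and arbitrary balls.

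In estimation the corresponding question is settled by entropy. The rate $n^{-s/(1+2s)}$ is governed by the bound $O(\varepsilon^{-1/s})$ on the $\varepsilon$-entropy [16], and this bound is preserved by sums of balls.

In testing, balls with the same entropy can have different rates (Lepski and Spokoiny [10], Baraud [3], Ingster and Suslina [7]). Jia and Polyanskiy [8] set the goal of describing the complexity of testing through entropy. For convex orthosymmetric sets they proved, up to logarithms, that testability bounds the complexity of estimation. Abdalla, Paouris and Vershynin [1] and Zheng and Wang [17] express detection radii through an optimization over priors. A different notion of maxiset for tests is due to Autin, Clausel, Freyermuth and Marteau [2].

Our main result identifies the property of testing that entropy does characterize. For $r\neq 1/3$, a ball has the entropy bound of $\mathbb B^s_{2\infty}$ exactly when it lies in the sum of two testable balls. Using more summands, or tests other than quadratic ones, adds nothing. In particular, two testable spaces need not lie in any common testable space. We compute the resulting loss in rate, and we give a symmetry assumption under which a largest space exists.

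The main work is the construction of the two balls. We attach to each signal a multiscale sequence of random linear measurements of it, once with each sign. The tools come from convex geometry. They are random embeddings, as in Kashin's theory of widths and in compressed sensing (see [15]), and a localized form of an estimate of Milman and Pisier [11, 12].

Section 2 contains the definitions. Section 3 states the main theorem, and Section 4 its version for Pearson's test. Section 5 treats rates on sums, and Section 6 symmetric balls. All proofs are in Section 7.

The letters $c,C$ denote positive constants that may change from line to line. We write $H(X,\varepsilon)$ for the logarithm of the least number of closed $\mathbb L_2$-balls of radius $\varepsilon$ covering $X$, and $\operatorname{rad}X=\sup_{x\in X}\|x\|$.

## 2. Main definitions

### 2.1. Testable balls

A *ball* is a bounded convex set $U\subset\mathbb L_2(0,1)$ with $U=-U$. Sums of sets are Minkowski sums.

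For a test $K_n$, let $e_n(K_n,U,C)$ be the sum of its type I error probability and the supremum of its type II error probabilities over (1.2).

A set $U$ is *$r$-testable* if $\limsup_n e_n(K_n,U,C)<1$ for some tests $K_n$ and some $C$.

Statistics $T_n$ are *$n^{-r}$-consistent on $U$* if this upper limit can be made arbitrarily small by the choice of $C$ and of critical values for $T_n$. Thus necessary conditions will be proved under the weaker requirement, and sufficient conditions under the stronger one.

### 2.2. Quadratic test statistics

Let $\phi_1,\phi_2,\dots$ be an orthonormal system, not necessarily complete. Put $y_j=\int\phi_j\,dY_n$. For $0\le\gamma<1/2$ define
$$T_n=\sum_{j\le k_n}(k_n/j)^\gamma\,(ny_j^2-1),\qquad k_n\asymp n^{2-4r}.\tag{2.1}$$
For $\gamma=0$ this is the usual chi-squared statistic. Let $S_k$ be the projection onto the span of $\phi_1,\dots,\phi_k$, and put
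$$|f|_k^2=\sum_{j\le k}(k/j)^\gamma\langle f,\phi_j\rangle^2\ \ge\ \|S_kf\|^2 .$$

## 3. Entropy and sums of testable balls

**Theorem 3.1.** *Let $0<r<1/2$, $r\ne1/3$, and $0<\gamma<1/2$. For a ball $V$ the following are equivalent.*

*i. $H(V,\varepsilon)=O(\varepsilon^{-1/s})$.*

*ii. There are an orthonormal system and balls $U_1,U_2$ such that $V\subset U_1+U_2$ and the statistics (2.1) are $n^{-r}$-consistent on both $U_1$ and $U_2$.*

*iii. $V$ lies in a finite sum of $r$-testable balls.*

*If $r>1/3$, the orthonormal system in ii may be prescribed arbitrarily, and $\gamma=0$ is allowed.*

For $r>1/3$, one fixed chi-squared test therefore generates everything. Any ball on which some test attains the rate $n^{-r}$ lies in the sum of two balls on which this fixed test attains it.

This does not conflict with the maximality of Besov balls in [5]. That maximality is tested on tails of expansions, and $U_1,U_2$ need not contain the tails of their elements.

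**Remark 3.1.** We do not settle the equivalence at $r=1/3$. There the implication iii $\Rightarrow$ i still holds, and i implies ii for every smaller exponent.

## 4. Pearson's chi-squared tests

Let $X_1,\dots,X_n$ be i.i.d. with density $1+f$ on $(0,1)$. Call a ball *admissible* if its elements satisfy $\int f=0$ and $|f|\le1$. Let $\hat p_i$ be the observed frequencies of $k_n\asymp n^{2-4r}$ cells of equal length, and put
$$\chi_n^2=nk_n\sum_i(\hat p_i-1/k_n)^2 .$$

**Theorem 4.1.** *Let $1/3<r<1/2$ and let $V$ be an admissible ball. In the density model the following are equivalent.*

*i. $H(V,\varepsilon)=O(\varepsilon^{-1/s})$.*

*ii. $V\subset\lambda(U_1+U_2)$ for some $\lambda>0$ and admissible balls $U_1,U_2$ on which $\chi_n^2$ is $n^{-r}$-consistent.*

*iii. $V$ lies in a multiple of a finite sum of admissible $r$-testable balls.*

## 5. Rates of testing on sums

We return to the model (1.1). Define
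$$r_*=\begin{cases}r/(2-2r),&0<r\le1/3,\\ 1-1/(4r),&1/3\le r<1/2.\end{cases}$$
Always $r_*<r$. For example, $r=2/5$ gives $r_*=3/8$.

**Theorem 5.1.** *Let $0<r<1/2$.*

*i. A finite sum of $r$-testable balls is $r'$-testable for every $r'<r_*$.*

*ii. For every $r'>r_*$ there is a ball $U$ such that $U$ and its mirror image $U'=\{f(1-\cdot):f\in U\}$ are $r$-testable, while $U+U'$ is not $r'$-testable. The orthogonal projection of $U$ onto the functions that are odd about $1/2$ is not $r'$-testable either.*

The union $U\cup U'$ in ii is tested at the rate $n^{-r}$ by a single quadratic statistic. The loss comes entirely from passing to the convex hull.

## 6. The largest space with a block-symmetric norm

Fix an orthonormal basis and the index blocks $I_l=\{2^l,\dots,2^{l+1}-1\}$, $l\ge0$. A ball is *block-symmetric* if it is invariant under sign changes of the coefficients and under their permutations within each block.

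Split the coefficient vector of $f$ on $I_l$ as $a_l+b_l$, where $b_l$ keeps the $\lfloor2^{l/2}\rfloor$ coefficients of largest modulus. Put
$$N(f)=\sup_l2^{ls}\bigl(\|a_l\|_2+2^{-l/4}\|b_l\|_1\bigr).$$

**Theorem 6.1.** *Let $1/4<r<1/2$. In the model (1.1), every set $\{f:N(f)\le P\}$ is $r$-testable. Every block-symmetric $r$-testable ball lies in such a set.*

By Holmstedt's formula [13], $N$ is equivalent to the norm obtained by taking the infimum over all splittings $a_l+b_l$. For a sufficiently regular wavelet basis, this is the norm of $\mathbb B^s_{2\infty}+\mathbb B^{s+1/4}_{1\infty}$. The rates for individual Besov balls are known [7, 10]. The theorem says that no test can go beyond this sum.

## 7. Proof of Theorems

### 7.1. Auxiliary statements

Suppose the sum of the two error probabilities of a test is at most $1-\delta$ on a finite set of alternatives. Then any i.i.d. random elements $\theta,\theta'$ of that set satisfy
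$$\mathbf E\exp\{n\langle\theta,\theta'\rangle\}\ge1+4\delta^2.\tag{7.1}$$
This is Ingster's second moment bound [7]. It also holds in the density model, where the second moment is $\mathbf E(1+\langle\theta,\theta'\rangle)^n$ and $1+\langle\theta,\theta'\rangle\ge0$.

For a ball $X$, let $w(X)=\mathbf E\sup_{x\in X}\int x\,d\xi$, with the supremum taken over a countable dense subset. We use the following facts [15, Chapters 7–9].

- The width $w$ is subadditive, $w(AX)\le\|A\|w(X)$ for bounded linear $A$, and $\operatorname{rad}X\le Cw(X)$.
- Sudakov's inequality: $H(X,\varepsilon)\le Cw(X)^2/\varepsilon^2$.
- Dudley's inequality: $w(X)\le C\int_0^{\operatorname{rad}X}H(X,\varepsilon)^{1/2}d\varepsilon$.
- The matrix deviation inequality: if $X$ is finite-dimensional and $\Gamma$ has $m$ rows with independent $N(0,1/m)$ entries, then
$$\mathbf E\sup_{x\in X}\bigl|\|\Gamma x\|-\|x\|\bigr|\le Cw(X)/\sqrt m.\tag{7.2}$$

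**Lemma 7.1.** *The statistics (2.1) are $n^{-r}$-consistent on $U$ if*
$$\|f\|\le C(|f|_k+k^{-s})\qquad\text{for all }f\in U,\ k\ge1.\tag{7.3}$$

*Proof.* Put $k=k_n$. Then $\mathbf E_fT_n=n|f|_k^2$. Since $\gamma<1/2$,
$$\mathbf{Var}_fT_n\le Ck+4\sqrt k\,\mathbf E_fT_n .$$
We have $k^{-s}\asymp n^{-r}$ and $n^{1-2r}\asymp\sqrt k$. If $\|f\|\ge Ln^{-r}$ and $L$ is large, (7.3) gives $\mathbf E_fT_n\ge cL^2\sqrt k$. Apply Chebyshev's inequality. ∎

### 7.2. Proof of Theorem 3.1. Necessity of the entropy bound

The implication ii $\Rightarrow$ iii is trivial. Also
$$H(U_1+\dots+U_m,m\varepsilon)\le\sum_iH(U_i,\varepsilon).$$
So iii $\Rightarrow$ i follows from the next lemma. For orthosymmetric sets, and with a logarithmic loss, compare [8].

**Lemma 7.2.** *For any $0<r<1/2$, in either model, an $r$-testable ball $U$ satisfies $H(U,\varepsilon)=O(\varepsilon^{-1/s})$.*

*Proof.* Let $e_n(K_n,U,C_0)\le1-\delta$ for $n\ge n_0$. For $\rho\le\rho_0$, with $\rho_0$ small, put $n=\lceil(2C_0/\rho)^{1/r}\rceil\ge n_0$. Let $X\subset U$ be a finite $\rho$-separated set lying within distance $2\rho$ of a point $x_0$. We show that $h=\log|X|\le C\rho^{-1/s}$. We may assume $h\ge3$.

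Put $\lambda=h/(16\rho^2)$. Among probability measures on $X$, let $\nu$ maximize
$$\operatorname{Ent}(\nu)+\lambda\|m_\nu-x_0\|^2,$$
where $\operatorname{Ent}$ is Shannon entropy and $m_\nu$ is the mean. Comparison with the uniform measure gives $\operatorname{Ent}(\nu)\ge3h/4$. An atom of mass $p$ forces $\operatorname{Ent}(\nu)\le\log2+(1-p)h$. Hence all atoms have mass at most $1/2$.

The maximizer has full support, and $\nu(x)\propto\exp\{2\lambda\langle m_\nu-x_0,x\rangle\}$. Using this formula, maximality becomes
$$\lambda\|m_{\nu'}-m_\nu\|^2\le \mathrm{KL}(\nu'\|\nu)\qquad\text{for all }\nu'.$$
The variational formula for the Laplace transform now gives, for every vector $a$,
$$\log\mathbf E_\nu e^{\langle a,x-m_\nu\rangle}\le\|a\|^2/(4\lambda).$$

Let $x,x'$ be independent with law $\nu$. Let $\theta$ be $(x-x')/2$ conditioned on $x\ne x'$, an event of probability at least $1/2$. Then $\theta\in U$, $\rho/2\le\|\theta\|\le2\rho$, and $\theta$ has a symmetric law. Therefore
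$$\mathbf Ee^{\langle a,\theta\rangle}-1=\mathbf E(\cosh\langle a,\theta\rangle-1)\le2\bigl(e^{\|a\|^2/(8\lambda)}-1\bigr).$$
Take $a=n\theta'$. By (7.1), $4\delta^2\le2(e^{8n^2\rho^4/h}-1)$. Thus $h\le Cn^2\rho^4\le C\rho^{-1/s}$.

After shrinking $U$ by a constant factor, we may assume $\operatorname{rad}U\le\rho_0$. Refine coverings by maximal separated sets at the radii $\rho_02^{-i}$. Summing the resulting geometric series proves the lemma. ∎

### 7.3. Proof of Theorem 3.1. Construction for $r>1/3$

Here $s>1/2$. Assume i, and normalize so that $\operatorname{rad}V\le1$.

The next lemma is a localized estimate of Milman–Pisier type. The filtering step follows Pisier's method of bounding the Gaussian projection [12].

**Lemma 7.3.** *Let $1/2<s'<s$ and let $d\ge k\ge1$ be integers. Let $K$ be a ball with $\operatorname{rad}K\le k^{-s}$ and $H(K,\varepsilon)\le A\varepsilon^{-1/s}$ for all $\varepsilon>0$. Then there is a subspace $F$ with $\dim F\le2d$ such that*
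$$w(P_{F^\perp}K)\le Ck^{1/2-s}(k/d)^{s'-1/2},\qquad C=C(A,s,s').$$

*Proof.* By total boundedness and Dudley's inequality, $w((I-Q)K)$ is arbitrarily small for a suitable orthogonal projection $Q$ of finite rank. So we may assume that $K$ is closed and finite-dimensional.

Let $Z$ be a standard Gaussian vector and let $\theta(Z)$ be any measurable function with values in $K$. Put $M=\mathbf E\,\theta(Z)Z^\top$. We claim that the singular values of $M$ satisfy
$$\sigma_m(M)\le Cm^{-1/2}k^{-s}(k/m)^{s'},\qquad m\ge k.\tag{7.4}$$

Write the Hermite expansion $\theta=\sum_h\theta_h$, so that $\theta_1(Z)=MZ$. For $0\le t\le1$, the Ornstein–Uhlenbeck average $O_t\theta=\sum_ht^h\theta_h$ takes values in $K$.

Fix an integer $p$ with $sp/(p+1)\ge s'$. Choose $c_0,\dots,c_p$ such that
$$\sum_qc_q(q/p)^h=\mathbf 1_{\{h=1\}},\qquad0\le h\le p .$$
Put $a=(k/m)^{s/(p+1)}\le1$ and $v=a^{-1}\sum_qc_qO_{aq/p}\theta$. Then $v$ takes values in $(C/a)K$. By orthogonality of the Hermite components,
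$$\bigl(\mathbf E\|v(Z)-MZ\|^2\bigr)^{1/2}\le Ca^pk^{-s}.$$

The set $(C/a)K$ is covered by at most $e^m$ Euclidean balls of radius $Cm^{-s}/a=Ca^pk^{-s}$. Hence, with probability at least $3/4$, the vector $MZ$ lies in a union of at most $e^m$ Euclidean balls of radius $\tau=C'a^pk^{-s}$.

Project onto the first $m$ left singular vectors of $M$ and bound the Gaussian density by its maximum. Each of these balls then has probability at most $(\sqrt e\,\tau/(\sigma_m\sqrt m))^m$. It follows that $\sigma_m\sqrt m\le6\tau$, which proves (7.4).

The matrices $M$ form a bounded convex set, and $w(BK)=\sup_M\operatorname{tr}(BM)$ for symmetric $B$. Let $B$ range over the compact convex set
$$\{0\preceq B\preceq I,\ \operatorname{tr}(I-B)\le d\}.$$
For given $M$, this set contains the projection that removes the first $d$ left singular vectors. The minimax theorem and (7.4) give
$$\min_Bw(BK)=\sup_M\min_B\operatorname{tr}(BM)\le\sup_M\sum_{m>d}\sigma_m(M)\le Ck^{s'-s}d^{1/2-s'} .$$
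For a minimizing $B$, let $F$ be spanned by the eigenvectors with eigenvalues below $1/2$. Then $\dim F\le2d$ and $w(P_{F^\perp}K)\le2w(BK)$. ∎

**Lemma 7.4.** *There are $\eta>0$ with $s_1=s-\eta>1/2$ and mutually orthogonal projections $P_l$, $l\ge0$, with the following properties. The rank of $P_l$ is at most $C2^l$. Every $u\in V$ equals $\sum_lP_lu$. The operator $R=\sum_l2^{\eta l}P_l$ is defined on $V$, and*
$$H(RV,\varepsilon)\le C\varepsilon^{-1/s_1}.$$

*Proof.* Fix $s'\in(1/2,s)$ and put $\eta=(s'-1/2)/4$. Let
$$K_i=\{v\in2V:\|v\|\le2^{-is}\}.$$
Then $V\subset K_0$. Also $V\subset\mathcal N_i+K_i$ for a set $\mathcal N_i\subset V$ with $\log|\mathcal N_i|\le C2^i$.

For $i\le l$, let $F_{il}$ be the subspace from Lemma 7.3 for $K_i$, with $k=2^i$ and $d=2^{\lceil(i+l)/2\rceil}$. The increasing spaces $E_l=\sum_{i\le l'\le l}F_{il'}$ have dimension at most $C2^l$. Let $P_l$ be the projection onto $E_l\ominus E_{l-1}$, where $E_{-1}=\{0\}$. Then
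$$w(P_lK_i)\le w(P_{E_{l-1}^\perp}K_i)\le C2^{i(1/2-s)-2\eta(l-i)},\qquad l>i.$$
The case $i=0$ shows that $u=\sum_lP_lu$ on $V$ and that the series for $R$ converges uniformly there.

Split $R=R_{\le i}+R_{>i}$ according to the index $l$. Then
$$\operatorname{rad}(R_{\le i}K_i)\le2^{-is_1},\qquad w(R_{>i}K_i)\le C2^{i/2}2^{-is_1}.$$
By Sudakov's inequality, $H(RK_i,C2^{-is_1})\le2^i$. Hence $H(RV,C2^{-is_1})\le C2^i$ for all $i$. ∎

*Choice of the measurements.* Put $m_l=C_12^l$, with $C_1$ a large integer. Let $Q_l$ be an orthogonal projection of finite rank with $\|x-Q_lx\|\le2^{-ls_1}$ on $RV$. Take Gaussian matrices $\Gamma_l'$ and $\Gamma_l$ as in (7.2), with $m_l$ rows, acting on the ranges of $P_l$ and $Q_l$. Each of the following holds for all $u\in V$ with probability at least $0.9$:
$$\tfrac12\|P_lu\|\le\|\Gamma_l'P_lu\|\le2\|P_lu\|,\tag{7.5}$$
$$\tfrac12\|Ru\|-C2^{-ls_1}\le\|\Gamma_lQ_lRu\|\le2\|Ru\|+C2^{-ls_1}.\tag{7.6}$$

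For (7.5), apply (7.2) to the unit ball of the range of $P_l$.

For (7.6), apply (7.2) to $\{x\in Q_lRV:\|x\|\le\delta\}$. By Lemma 7.4 and Dudley's inequality, this set has width at most $C\delta^{1-1/(2s_1)}$. If $\delta$ is a large multiple of $2^{-ls_1}$, the deviation on it is at most $\delta/2$ with probability at least $0.9$. Longer vectors of $Q_lRV$ are handled by scaling them to length $\delta$.

For each $l$, fix matrices satisfying (7.5) and (7.6).

*Definition of the balls.* Divide the given orthonormal system into consecutive blocks of lengths $2m_l$. Define a linear map $u\mapsto g=\sum_lg_l$ by giving $g_l$ the coefficient vector
$$\bigl(\Gamma_l'P_lu,\ 2^{-\eta l}\Gamma_lQ_lRu\bigr)$$
on block $l$. The lower bounds in (7.5) and (7.6) give, for every $j\ge0$,
$$\|u\|\le2\|g\|,\qquad2^{-\eta j}\|Ru\|\le2\|g\|+C2^{-js}.$$
The upper bounds give $\|g_l\|\le C(2^{-\eta l}\|Ru\|+2^{-ls})$. So $g$ is bounded uniformly over $V$, and
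$$\sum_{l\ge j+L}\|g_l\|\le C2^{-\eta L}\bigl(\|g\|+2^{-js}\bigr).$$
Fix $L$ with $C2^{-\eta L}\le1/8$. Then for all $k\ge1$,
$$\|g-S_kg\|\le\|g\|/8+Ck^{-s}.$$
The finitely many small $k$ are covered by boundedness of $g$.

Put $U_\pm=\{u\pm16g:u\in V\}$. These are balls, and $V\subset\frac12(U_++U_-)$. For $f=u\pm16g$ we have
$$\|f\|\ge14\|g\|,\qquad\|f-S_kf\|\le4\|g\|+Ck^{-s}.$$
Hence
$$\|f-S_kf\|\le\tfrac12\|f\|+Ck^{-s},\qquad f\in U_\pm.\tag{7.7}$$
This implies (7.3) for every $\gamma\ge0$, and Lemma 7.1 gives ii. ∎

### 7.4. Proof of Theorem 3.1. Construction for $r<1/3$

Now $s<1/2$ and Dudley's integral may diverge. We therefore measure the links of a chaining decomposition instead of the signal itself. This argument applies to any bounded set $V$ satisfying i, convex or not.

Take $2^{-is}$-nets in $V$ and differences of successive approximations. Every $v\in V$ is then a sum $\sum_{i\ge0}u_i$ with $u_i\in\Delta_i$, where
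$$\log|\Delta_i|\le C2^i,\qquad\operatorname{rad}\Delta_i\le C2^{-is}.$$
Let $K_i$ be the convex hull of $\Delta_i\cup(-\Delta_i)$. Then $w(K_i)\le C2^{i(1/2-s)}$, and $K=\sum_iK_i$ is a compact ball containing $V$.

Orthonormal sequences tend weakly to zero, uniformly on compact sets. So we can choose an orthonormal system with
$$|\langle u,\phi_t\rangle|\le2^{-t},\qquad u\in K,\ t\ge1.\tag{7.8}$$

Fix $b\in(0,1)$ with $b^2>2s$, and fix $0<\eta<\gamma(1-b)/2$. For $j\ge i$ put $m_{ij}=\lceil2^{i+b(j-i)}\rceil$. By (7.2) there are matrices $\Gamma_{ij}$ with $m_{ij}$ rows such that
$$\bigl|\|\Gamma_{ij}u\|-\|u\|\bigr|\le C2^{-is-b(j-i)/2}\le C2^{-js},\qquad u\in K_i.\tag{7.9}$$

Divide the system into consecutive blocks $j=0,1,\dots$ of lengths $\sum_{i\le j}m_{ij}$. Divide block $j$ into parts of lengths $m_{ij}$. The indices in block $j$ lie between $2^j$ and $C2^j$.

Given $(u_i)\in\prod_iK_i$, let $g_{ij}$ have the coefficient vector $2^{-\eta(j-i)}\Gamma_{ij}u_i$ on part $(i,j)$. Put $u=\sum_iu_i$ and $g=\sum_{i\le j}g_{ij}$. By (7.9), for $J\ge-1$,
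$$\sum_{j>J}\sum_{i\le j}\|g_{ij}\|\le C\sum_i\|u_i\|+C2^{-Js}.\tag{7.10}$$
Let $U_\pm$ be the set of all $u\pm g$. These sets are bounded linear images of $\prod_iK_i$. So they are balls, and $V\subset\frac12(U_++U_-)$.

It remains to check (7.3), and it suffices to do so for large $k$. Let $f=u\pm g$. Let $J$ be the last block contained in $\{1,\dots,k\}$, so that $2^J\asymp k$. Put $\Lambda=|f|_k+2^{-Js}$.

For $i\le J$ choose $j=i+\lceil b(J-i)\rceil$. Then $bJ\le j\le J$. By (7.8), the projection of $u$ onto block $j$ has $|\cdot|_k$-norm at most $k^{\gamma/2}2^{1-2^{bJ}}\le C2^{-Js}$. The weights on this block are at least $c2^{\gamma(J-j)}$. Therefore
$$\|g_{ij}\|\le C2^{-\gamma(J-j)/2}\Lambda.$$
By (7.9),
$$\|u_i\|\le C\Lambda\,2^{(\eta b-\gamma(1-b)/2)(J-i)}+C2^{-Js}\,2^{(s-b^2/2)(J-i)}\le C\Lambda2^{-c(J-i)} .$$
For $i>J$ we have $\|u_i\|\le C\Lambda2^{-s(i-J)}$. Thus $\sum_i\|u_i\|\le C\Lambda$.

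Together with (7.10), this gives $\|f-S_kf\|\le C\Lambda$. Since $\|S_kf\|\le|f|_k$, inequality (7.3) follows. Theorem 3.1 is proved. ∎

### 7.5. Proof of Theorem 4.1

Lemma 7.2 gives iii $\Rightarrow$ i, so only i $\Rightarrow$ ii needs proof. Apply the construction of Section 7.3 to the real trigonometric system without the constant function. Then $\int g=0$.

*The function $g$ can be made uniformly bounded.* Each half of $g_l$ has the form $\sum_t(\Gamma x)_t\phi_t$. Here $x$ ranges over $X=P_lV=2^{-\eta l}P_lRV$ or over $X=2^{-\eta l}Q_lRV$. By Dudley's inequality $w(RV)<\infty$. So in both cases $w(X)+\operatorname{rad}X\le C2^{-\eta l}$.

At a fixed point of $(0,1)$, this expression is a standard Gaussian linear functional of $x$, multiplied by a number at most $\sqrt2$. By Bernstein's inequality, its supremum norm is at most twice its maximal modulus on a grid of $C2^l$ points. Gaussian concentration and a union bound give
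$$\mathbf E\sup_{u\in V}\|g_l\|_\infty\le C2^{-\eta l}\sqrt{l+1}.$$
Hence the matrices can be chosen to satisfy (7.5), (7.6) and ten times this bound simultaneously. The bounds are summable in $l$. So small multiples of $U_\pm$ are admissible, and they still satisfy (7.7).

*Consistency.* Let $\Pi_k$ denote averaging over the $k$ cells, and put $l=\lfloor k/8\rfloor$. Poincaré's inequality on the cells gives
$$\|(I-\Pi_k)S_lf\|\le(2l/k)\|f\|\le\|f\|/4.$$
By (7.7), $\|\Pi_kf\|\ge\|f\|/4-Ck^{-s}$.

Let $h(x,y)$ equal $k-1$ if $x,y$ lie in the same cell, and $-1$ otherwise. Then
$$\chi_n^2-k+1=n^{-1}\sum_{i\ne j}h(X_i,X_j).$$
This statistic has mean $(n-1)\|\Pi_kf\|^2$. Since $1+f\le2$, its variance is at most $8n\|\Pi_kf\|^2+8k$. Chebyshev's inequality finishes the proof as in Lemma 7.1. ∎

### 7.6. Proof of Theorem 5.1

*Proof of i.* By Lemma 7.2, the sum $V$ satisfies $H(V,\varepsilon)\le C\varepsilon^{-1/s}$.

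Let $r\le1/3$ and put $\varepsilon=n^{-s/(1+2s)}=n^{-r_*}$. Take an $\varepsilon$-net of $V$ of cardinality at most $e^{Cn\varepsilon^2}$. Use the maximum of $\int v\,dY_n/\|v\|$ over its nonzero points. Under $H_0$ this maximum is $O_P(\varepsilon)$. Under $f\in V$ with $\|f\|>\varepsilon$ it is at least $\|f\|-2\varepsilon-O_P(n^{-1/2})$. So $V$ is $r_*$-testable.

Let $r>1/3$. Apply Lemma 7.3 to a multiple of $V$, with $k=1$ and $d=\lceil n^{1/(2s')}\rceil$.

- The chi-squared test on $F$ detects $\|P_Ff\|^2\ge C\sqrt d/n$.
- The statistic $\sup_{v\in V}\int P_{F^\perp}v\,dY_n$ is $O_P(d^{1/2-s'}n^{-1/2})$ under $H_0$. Under $f\in V$ it is at least $\|P_{F^\perp}f\|^2-\|P_{F^\perp}f\|\,O_P(n^{-1/2})$.

Together the two tests detect $\|f\|^2\ge Cn^{-1+1/(4s')}$. As $s'\uparrow s$, the exponent $1/2-1/(8s')$ tends to $r_*$.

*Proof of ii.* The case $r=1/3$ follows from a slightly larger $r$, because $r_*$ is continuous in $r$. So let $r\ne1/3$. Put
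$$\psi_j=\sqrt2\sin2\pi jt,\qquad\phi_j=\sqrt2\cos2\pi jt.$$
We use two classical sparse examples (cf. [3, 7]).

For $r>1/3$, let
$$V=\Bigl\{\sum_j\theta_j\psi_j:\ \sum_jj^{s-1/2}|\theta_j|\le1\Bigr\}.$$
By Carl [4], the diagonal operator $(j^{-\alpha}):\ell_1\to\ell_2$, $\alpha>0$, has entropy numbers $O(k^{-\alpha-1/2})$. So $H(V,\varepsilon)=O(\varepsilon^{-1/s})$.

Put $m=\lfloor n^{1/(4s)}\rfloor$, and split the first $m^2$ indices into $m$ groups of size $m$. Independently in each group, give one uniformly chosen index the value $\pm an^{-1/2}$ with a random sign. For $a\le1$ this signal lies in $V$. Its norm is $a\sqrt{m/n}\asymp n^{-r_*}$. The left side of (7.1) equals
$$\bigl(1+(\cosh a^2-1)/m\bigr)^m\le\exp\{\cosh a^2-1\},$$
which is arbitrarily close to $1$ for small $a$.

For $r<1/3$, let $V=\{(\log(j+1))^{-s}\psi_j:j\ge1\}$. The entropy bound is immediate. Take the uniform prior on the indices $M<j\le2M$, where $M=\lceil\exp(2n^{1/(1+2s)})\rceil$. The norms are of order $n^{-r_*}$, and the left side of (7.1) is at most $1+M^{-1/2}$.

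In both cases $V$ is not $r'$-testable for $r'>r_*$. Construct $U_\pm$ using the cosines, for which (7.8) holds trivially. The reflection $t\mapsto1-t$ maps $U_+$ onto $U_-$. Both $U_++U_-$ and the set of odd parts of elements of $U_+$ contain $V$. Take $U=U_+$. ∎

### 7.7. Proof of Theorem 6.1

*Necessity.* Let $U$ be block-symmetric and $r$-testable. Put $d=2^l$ and $m=\lfloor\sqrt d\rfloor$. We claim that
$$x\in U,\quad\operatorname{supp}x\subset I_l,\quad\max_i|x_i|\le\|x\|/\sqrt m\quad\Longrightarrow\quad\|x\|\le Cd^{-s}.\tag{7.11}$$
Since $U$ is bounded, only large $l$ matter.

Take $n=\lfloor cm/\|x\|^2\rfloor$ with a small $c\le1$. Use the prior given by a uniformly random signed permutation of $x$. For a uniform permutation $\pi$, the variables $|x_{\pi(i)}|$ are negatively associated [9]. Also $\cosh t\le1+t^2$ for $|t|\le1$. Hence the left side of (7.1) is
$$\mathbf E\prod_i\cosh(nx_ix_{\pi(i)})\le\prod_i\bigl(1+n^2x_i^2\|x\|^2/d\bigr)\le e^{c^2}.$$
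For small $c$ this forces $\|x\|\le Cn^{-r}$. That gives $\|x\|^{1-2r}\le Cd^{-r/2}$, which is (7.11).

Now let $f\in U$. Averaging over signs and permutations shows that $U$ contains $a_l$, and also a vector with $m$ nonzero entries, all equal to $\|b_l\|_1/m$. Applying (7.11) to the latter gives $\|b_l\|_1/\sqrt m\le Cd^{-s}$.

The entries of $a_l$ have modulus at most $\|b_l\|_1/m$. So either $\|a_l\|_2\le\|b_l\|_1/\sqrt m$, or (7.11) applies to $a_l$. Thus $N(f)\le C$.

*Sufficiency.* Put $\beta=s-1/4>0$, and choose an integer $q$ with $\beta(2q-3)\ge2$. Choose $J$ with $2^J\asymp n^{2-4r}$. Let $\mathrm{He}_{2q}$ be the monic Hermite polynomial of degree $2q$.

Reject $H_0$ if the chi-squared test on the blocks $l<J$ rejects, or if for some $l\ge J$
$$Z_l=\sum_{j\in I_l}\mathrm{He}_{2q}(\sqrt n\,y_j)>\lambda2^{l-J/2}.$$
Under $H_0$, $Z_l$ has mean zero and variance $(2q)!\,2^l$. So these events have total probability at most $C/\lambda^2$.

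Let $N(f)\le P$ and $\|f\|\ge Ln^{-r}$, with $L$ large. If the blocks $l<J$ carry half of $\|f\|^2$, the chi-squared test detects $f$.

Otherwise, since $\sum_{l\ge J}\|a_l\|_2^2\le CP^2n^{-2r}$, there is $l\ge J$ for which $x=\sqrt n\,b_l$ satisfies
$$\|x\|_2^2\ge cL^22^{J/2-\beta(l-J)/2},\qquad\|x\|_1\le CP2^{J/2-\beta(l-J)}.$$
We have $\mathbf E\,\mathrm{He}_{2q}(t+\zeta)=t^{2q}$ for a standard normal $\zeta$. By Hölder's inequality, for large $L$,
$$\mathbf E_fZ_l\ge\sum_jx_j^{2q}\ge\|x\|_2^2\bigl(\|x\|_2^2/\|x\|_1\bigr)^{2q-2}\ge cL^22^{l-J/2}.$$
Also $\mathbf{Var}\,\mathrm{He}_{2q}(t+\zeta)\le C(1+t^{4q-2})$, so
$$\mathbf{Var}_fZ_l\le C\bigl(2^l+(\mathbf E_fZ_l)^{2-1/q}\bigr).$$
Chebyshev's inequality completes the proof. ∎
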